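# Scheduling jobs of equal length with piecewise linear costs: a classification by shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

One machine must process $n$ jobs of the same length $p$ within $T$ periods, and the cost of a job depends on the period in which it starts. Crama and Spieksma showed that this problem is NP-hard, and asked which restrictions on the costs make its time-indexed LP-relaxation exact.

We answer this question, and determine the complexity of the problem, whenever the restriction prescribes one piecewise linear *shape* for all cost functions. A shape fixes the order of the rising, falling, flat and forbidden pieces and the directions of the jumps. Each job has its own breakpoints, slopes and jump sizes.

The relaxation is exact on all instances of a shape if and only if the shape has no valley or is one of three exceptions. Nine further shapes are solved by dynamic programming, in time polynomial in $n$ and $T$. Every other shape is strongly NP-hard, for each fixed $p\ge 2$.

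*Keywords:* Scheduling; Computational complexity; Time-indexed formulation; Dynamic programming

## 1. Introduction

Consider $n$ jobs of length $p\in\mathbb N$, one machine, and $T\ge np$ unit periods. A job may start in any of the periods $1,\dots,H$, where $H=T-p+1$. Starting job $j$ in period $t$ costs $c_{jt}\in\mathbb Q\cup\{\infty\}$. Following Crama and Spieksma (1996), we write SEL for the problem of finding a cheapest schedule:

$$\min\ \sum_{j=1}^n\sum_{t=1}^{H}c_{jt}x_{jt}$$

$$\text{subject to}\quad \sum_{t=1}^{H}x_{jt}=1\quad\text{for all } j,\tag{1.1}$$

$$\sum_{j=1}^n\sum_{t=s}^{s+p-1}x_{jt}\le 1\quad\text{for all } s,\tag{1.2}$$

$$x_{jt}\in\{0,1\}\quad\text{for all } j,t.\tag{1.3}$$

Here $x_{jt}=0$ if $t>H$ or $c_{jt}=\infty$. The LP-relaxation replaces (1.3) by $x\ge0$. We call it *exact* on an instance if it has the same optimal value as SEL.

Crama and Spieksma proved that SEL is NP-hard for $p=2$, and that the relaxation is exact if each cost function first rises and then falls. The costs used in scheduling usually have a valley instead, at a release date, a due date or a preferred location. We determine exactly which piecewise linear forms of such costs remain tractable.

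A *shape* is a finite word in the letters $U$ (up), $D$ (down), $F$ (flat) and $X$ (forbidden). Between two consecutive letters, neither of which is $X$, stands one of the symbols $\uparrow$, $\downarrow$ or $\cdot$. The combinations $XX$ and $F{\cdot}F$ do not occur.

A function $f:\mathbb R\to\mathbb R\cup\{\infty\}$ *has shape* $\sigma$ if the line can be partitioned into consecutive intervals of positive length, one for each letter, such that:

- $f$ is affine with positive slope on each $U$, affine with negative slope on each $D$, a finite constant on each $F$, and infinite on each $X$;
- $f$ jumps up at each $\uparrow$, jumps down at each $\downarrow$, and is continuous at each $\cdot$.

In problem SEL($\sigma$), each job $j$ comes with its own function $f_j$ of shape $\sigma$, with rational breakpoints and coefficients, and $c_{jt}=f_j(t)$. The *mirror image* of a shape is obtained by reversing time. It defines an equivalent problem.

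A *descent* of $\sigma$ is a letter $D$, a symbol $\downarrow$, or the passage out of an $X$. An *ascent* is a letter $U$, a symbol $\uparrow$, or the passage into an $X$. We count the passages as jumps. A shape *has a valley* if some descent precedes some ascent.

**Theorem 1.1.** *Let $\sigma$ be a shape.*

(i) *If $\sigma$ has no valley, or is one of $XFX$, $XU$, $DX$, then the LP-relaxation is exact on every instance of SEL($\sigma$), and SEL($\sigma$) is polynomially solvable.*

(ii) *If $\sigma$ is one of*

$$XF{\uparrow}F,\quad F{\downarrow}FX,\quad F{\downarrow}F{\uparrow}F,\quad F{\downarrow}U,\quad XU{\cdot}F,\quad F{\downarrow}U{\cdot}F,\quad D{\uparrow}F,\quad F{\cdot}DX,\quad F{\cdot}D{\uparrow}F,$$

*then SEL($\sigma$) is polynomially solvable, but the relaxation is not always exact.*

(iii) *For every other shape and every fixed $p\ge2$, SEL($\sigma$) is strongly NP-hard and the relaxation is not always exact.*

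As in Crama and Spieksma (1996), the input contains the whole cost matrix, so a running time polynomial in $n$ and $T$ counts as polynomial. Table 1 gives some special cases, all within the model (1.1)–(1.3).

Table 1

| Shape | Cost | Status |
|---|---|---|
| $XFX$ | release dates and deadlines only | LP exact |
| $XU$ | weighted completion time, release dates | LP exact |
| $F{\downarrow}F{\uparrow}F$ | separate fixed charges for starting before or after a window | polynomial |
| $F{\downarrow}U{\cdot}F$ | capped weighted waiting time, fixed charge for starting early | polynomial |
| $XF{\uparrow}FX$ | weighted number of late jobs, release dates and deadlines | strongly NP-hard |
| $XF{\cdot}U$ | weighted tardiness, release dates | strongly NP-hard |
| $D{\cdot}U$ | earliness and tardiness with arbitrary weights | strongly NP-hard |
| $XUX$, $F{\downarrow}U{\uparrow}F$ | weighted start time in a window (Type 2 of Crama and Spieksma) | strongly NP-hard |

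Section 2 proves all the hardness results by one reduction. Section 3 gives the dynamic program, and Section 4 treats the relaxation.

Several of the easy cases are known. Valley-free costs are those of Theorem 3.4 of Crama and Spieksma (1996) and its corollary. Garey et al. (1981) treat time windows. Brucker and Kravchenko (2008) solve the problems corresponding to $XFX$ and $XU$ by linear programming; see also Dürr and Hurand (2011). Thus part (i) is essentially known, and our contribution to it is that the list is complete.

Baptiste (1999, 2000) gave dynamic programs for the weighted number of late jobs and for weighted completion time. Section 3 uses his decomposition, and extends it to jobs that pay a fixed charge and must then be placed on a prescribed side of their release date. Hassin and Shani (2005) study related models with penalties for unexecuted jobs.

For the hard shapes, Simons and Sipser (1984) proved NP-hardness when jobs have several windows. Polynomial subcases of $D{\cdot}U$ and $XF{\cdot}U$ were found by Verma and Dessouky (1998) and by van den Akker et al. (2010). Heeger and Molter (2024) showed that minimizing the number of late jobs with release dates is NP-hard when the number of machines is part of the input. We know of no earlier classification of the single-machine problem by shape.

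Two kinds of restriction fall outside Theorem 1.1. It does not classify restrictions that tie the parameters together, such as equal weights, symmetric penalties or a common release date. Nor does it classify all mixtures of different tractable shapes in one instance.

## 2. Complexity of SEL($\sigma$)

**Theorem 2.1.** *Let $\sigma$ have a valley, and suppose that it is none of the twelve shapes named in Theorem 1.1. Then SEL($\sigma$) is strongly NP-hard for every fixed $p\ge2$.*

A cost function with a single valley cannot have two distant minimizers without being minimal in between. We get around this by attaching a *price* to each usable start period. If a schedule must fill all available space, then the total price of the periods it uses is easy to control. The sum of a cost function and the prices can have two distant minimizers of our choice.

**Walls and pins.** Fix a descent and an ascent of $\sigma$, in this order, with no other descent or ascent between them. We call them *the* descent and *the* ascent. At most one letter lies between them, and it is an $F$. Let $\sigma^-$ be the shape formed by the letters before the descent, and $\sigma^+$ the shape formed by the letters after the ascent. Either may be empty. Pieces at the ends of $\sigma$ that a construction does not mention are placed outside $[1,H]$.

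Let the descent end at a period $z$, where $f(z)$ has a prescribed value. We can make $f$ as large as we wish in all periods $t<z$: either a steep $D$ covers these periods, or the piece before a high jump does. We call this a *wall* to the left of $z$. The ascent similarly gives a wall on the right.

Using both walls, with the intermediate $F$ (if any) confined to $[z,z+\frac13]$, we obtain a *pin*. This is a job of cost $0$ in period $z$ and of prohibitive cost elsewhere. It blocks $p$ periods.

**The layout.** We reduce from exact cover by 3-sets (Garey and Johnson, 1979). An instance is a family $\mathcal A$ of triples from a set $E$. By repeating triples, we may assume that each $e\in E$ lies in $\deg(e)\ge2$ triples.

Let $q\in\{3,4\}$; its value will depend on $\sigma$. The timespan has three parts.

1. Each triple has a *cell* of $qp+1$ periods. Consecutive cells are separated by one pin. This part occupies periods $1,\dots,N$.
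2. The next $\Lambda=8pN^4$ periods are blocked by pins.
3. The last $3p|\mathcal A|\le N$ periods form the *store*.

A cell beginning in period $s$ has $q$ *slots*. Slot $h$ has the *left position* $s+(h-1)p$ and the *right position* $s+(h-1)p+1$. These two alternatives play the role of the odd and even periods in the reduction of Crama and Spieksma. The first three slots of a cell correspond to the three elements of its triple.

The *positions* of the store are the periods $N+\Lambda+1+hp$, for $0\le h<3|\mathcal A|$. Divide them into consecutive groups $G_1,\dots,G_g$, two for each element $e$: a group $G_e^+$ with one position and a group $G_e^-$ with $\deg(e)-1$ positions. Note that $g\le N$.

Besides the pins there are at most $7|\mathcal A|\le N$ jobs, each with a set of *targets*.

- For each triple $A$ and each $e\in A$ there are two *link jobs*. One targets the left position of the corresponding slot and the group $G_e^+$. The other targets the right position and the group $G_e^-$. We denote a link job by its pair $(z,G_i)$.
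- If $q=4$, each cell has a *control job*, which targets the two positions of the fourth slot.

**Lemma 2.2.** *Suppose that integer prices $\pi$ on the positions, and cost functions for the link and control jobs, satisfy the following conditions.*

(a) *In each cell, the left positions have the same total price as the right positions. Taking the first $i$ slots left and the others right gives a smaller total if $0<i<q$.*

(b) *For each of these cost functions $f$, the value $f(t)+\pi(t)$ lies in $[0,1/(2N)]$ at the targets of the job, and is at least $1$ at all other positions.*

*Let $\Pi$ be the total price of all left positions and store positions. If the pins have sufficiently high walls, then a schedule of cost at most $\frac12-\Pi$ exists if and only if $\mathcal A$ contains an exact cover of $E$.*

**Proof.** Choose the walls higher than $\frac12-\Pi$ minus the sum of the minimum costs of the other jobs. A schedule within the bound then has every pin in place.

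Since $p\ge2$, a cell holds at most $q$ jobs. The store holds at most $3|\mathcal A|$. These capacities add up to the number of remaining jobs. Hence all store positions are used, and each cell uses some initial left positions followed by right positions.

Let $S_j$ be the start period of job $j$. Summing over the jobs other than pins, the cost is

$$\sum_j\bigl(f_j(S_j)+\pi(S_j)\bigr)-\sum_j\pi(S_j).$$

By (a) and (b), this is at most $\frac12-\Pi$ exactly when every job starts at a target and every cell is entirely left or entirely right.

Consider such a schedule. In a left cell, each of the first three left positions is taken by the only job that targets it. In a right cell, those three jobs are in their groups $G_e^+$. Since $G_e^+$ receives exactly one job, the right cells form an exact cover.

Conversely, make the cells of an exact cover right and all other cells left. Then exactly one job has to go to $G_e^+$, and exactly $\deg(e)-1$ jobs to $G_e^-$. So all jobs can start at targets. □

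**Prices in the store.** Put $m_0=N+\Lambda$, and let $m_i$ be the period after the last position of $G_i$. Then $m_{i-1}<t<m_i$ for $t\in G_i$. We use three ways of choosing store prices and functions $\varphi_1,\dots,\varphi_g$ such that

$$\varphi_i+\pi=0\ \text{ on } G_i,\qquad \varphi_i+\pi\ge1\ \text{ on the other groups.}\tag{2.1}$$

(S1) Let $\varphi_i(t)=K(t-m_0)+\sum_{h=1}^{i-1}(m_h-t)$ and $\pi=-\min_h\varphi_h$. Property (2.1) follows from $\varphi_{h+1}(t)-\varphi_h(t)=m_h-t$. All slopes are positive if $K=g$, and all are negative if $K=-1$.

(S2) Let $\varphi_i(t)=i$ for $t<m_i$, and let it be $g+1$ or $\infty$ afterwards. Put $\pi=-h$ on $G_h$.

(S3) Let $\varphi_i(t)$ be $0$ or $\infty$ for $t<m_{i-1}$, and $-i$ afterwards. Put $\pi=h$ on $G_h$.

**Proof of Theorem 2.1.** We satisfy the hypotheses of Lemma 2.2 in five cases, and then check that these cover all shapes in question. Call a shape *trivial* if it is empty, $F$ or $X$.

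In Cases 1 and 2 we take $q=3$. In each cell the left positions get prices $B,B+1,B+1$, and the right positions get $B+2,B,B$. Condition (a) holds for every integer $B$.

*Case 1: $\sigma^+$ is not trivial.* We first choose functions $\varphi_i$ of shape $\sigma^+$ that satisfy (2.1) and whose first piece covers $[1,N]$.

- If the first letter of $\sigma^+$ is $U$ or $D$, use (S1).
- If the first letter is $F$ or $X$ and the second is $U$ or $D$, use (S1) from $N+1$ onwards, preceded by a suitable constant or by $\infty$.
- If the first two letters both belong to $\{F,X\}$, use (S2) or (S3), according to the direction of the jump between them.

Choose $B$ so that $\varphi_i\ge2-B$ on $[1,N]$ for all $i$. The link job $(z,G_i)$ has a wall to the left of $z$, cost $-\pi(z)$ at $z$, and cost $\varphi_i(t)$ for $t\ge z+1$.

This is possible with shape $\sigma$. Indeed, $\varphi_i$ exceeds $-\pi(z)$ by at least $2$ on $[z,z+1]$. So the intermediate $F$, the ascent, and any jump following the ascent can all be accommodated in that interval. Condition (b) follows from (2.1) and the choice of $B$.

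*Case 2: $\sigma$ is $XU{\downarrow}F$ or $F{\downarrow}U{\downarrow}F$.* Take $B=0$ and the store prices of (S3). The link job $(z,G_i)$ has a wall to the left of $z$, cost $-\pi(z)+M(t-z)$ on $[z,m_{i-1})$, and cost $-i$ afterwards. For large $M$ this function has shape $\sigma$ and satisfies (b).

In Cases 3–5 the ascent is a letter $U$, and we take $q=4$. Give every cell position $t$ the price $t^2$, with one exception per cell. Let $\Delta\ge1$ be the amount by which the first three right positions of the cell exceed the first three left positions in total price. The left position $y$ of the fourth slot gets the price $(y+1)^2+\Delta$.

Moving the fourth slot to the right now lowers the total by $\Delta$. Moving any other slot raises it, and these three increases sum to $\Delta$. So (a) holds. Also, $t<N$ and $\pi(t)\ge t^2$ at every cell position.

The control job has a wall to the left of $y$, and cost

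$$f(t)=-(y+1)^2+\Delta(t-y-1)\qquad\text{for } t\ge y.$$

An intermediate $F$ is placed in $[y-\frac12,y]$. Then $f+\pi=0$ at $y$ and $y+1$, and $f(t)+\pi(t)\ge t^2-(y+1)^2\ge1$ at later cell positions. In the store $f\ge\Lambda-N^2$, and the store prices will be at least $-N^2$. So the control jobs satisfy (b).

In Cases 3 and 4 we use (S1) with $K=g$. Each $\varphi_i$ then has slope at least $1$, and $0\le\varphi_i(m_0)\le N^2$. Hence

$$\varphi_i\le-N^2\ \text{ on }[1,N],\qquad \varphi_i>0\ \text{ in the store.}\tag{2.2}$$

Moreover, $\pi\ge-\varphi_1\ge-N^2$ in the store, as required.

*Case 3: the descent is followed by $F{\cdot}U$.* The link job $(z,G_i)$ has a wall to the left of $z$, and cost

$$f(t)=\max\{-z^2,\ \varphi_i(t)\}\qquad\text{for } t\ge z.$$

By (2.2), $f+\pi=\pi-z^2$ at the cell positions $t\ge z$, and $f=\varphi_i$ in the store. This gives (b).

*Case 4: the descent and the ascent form $D{\cdot}U$.* The link job $(z,G_i)$ has cost

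$$f(t)=\max\{z^2-2zt,\ \varphi_i(t)\}.$$

By (2.2), the first term is the larger one in the cells and the second in the store. Thus $f+\pi$ vanishes at $z$ and is at least $(t-z)^2$ at every other cell position. With (2.1), this gives (b).

*Case 5: $\sigma$ is $XU$ or $F{\downarrow}U$, followed by $X$ or by ${\uparrow}F$.* Put $\pi=-h$ on $G_h$. The link job $(z,G_i)$ has cost

$$f(t)=-z^2+\frac{(z^2+i)(t-z)}{\Lambda}\qquad\text{for } z\le t\le m_i,$$

and a prohibitive cost outside this interval. Again $f+\pi$ vanishes at $z$ and is at least $t^2-z^2\ge1$ at later cell positions.

At a store position we have $\Lambda\le t-z\le\Lambda+2N$. Since $z^2+i\le2N^2$, it follows that $i\le f\le i+1/(2N)$ on $G_1,\dots,G_i$. This gives (b).

It remains to check that nothing is left out. By Case 1 and its mirror image, we may assume that $\sigma^-$ and $\sigma^+$ are both trivial. If the descent and the ascent are both jumps, then $\sigma$ is one of $XFX$, $XF{\uparrow}F$, $F{\downarrow}FX$, $F{\downarrow}F{\uparrow}F$. These are excluded by hypothesis.

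Otherwise we may assume, by symmetry, that the ascent is a letter $U$. If there is an intermediate $F$, Case 3 applies. If there is none and the descent is a letter $D$, Case 4 applies. In the remaining situation $\sigma$ begins with $XU$ or $F{\downarrow}U$, and there are three possibilities.

- It ends there or continues with ${\cdot}F$. These shapes are excluded.
- It continues with ${\downarrow}F$. This is Case 2.
- It continues with $X$ or ${\uparrow}F$. This is Case 5.

Finally, $n$, $T$, $B$, $M$ and all wall heights can be taken polynomial in $|\mathcal A|$. All finite costs can be taken to be multiples of $1/\Lambda$. Multiplying by $2\Lambda$ gives polynomially bounded integer costs and an integer threshold. □

## 3. A dynamic programming algorithm

We call $XFX$, $XF{\uparrow}F$, $F{\downarrow}FX$, $F{\downarrow}F{\uparrow}F$ the *window shapes*, and $XU$, $F{\downarrow}U$, $XU{\cdot}F$, $F{\downarrow}U{\cdot}F$ the *ramp shapes*. With their mirror images, these are the twelve shapes named in Theorem 1.1.

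**Theorem 3.1.** *SEL is polynomially solvable if all cost functions have window shapes, and also if all have ramp shapes.*

We first normalize the costs by adding a constant to each row. In both cases we obtain $c_{jt}=\alpha_j$ for $t<r_j$, where $r_j\in\{1,\dots,H+1\}$. Here and below, $\alpha_j,\beta_j\in(0,\infty]$.

*Windows.* We have $c_{jt}=0$ for $r_j\le t\le d_j$ and $c_{jt}=\beta_j$ for $t>d_j$, with $r_j\le d_j\le H$. (If the middle piece contains no start period, take as window the periods in which the row is smallest.) Number the jobs so that $d_1\le\dots\le d_n$.

*Ramps.* We have $c_{jt}=\min\{w_j(t-\rho_j),\beta_j\}$ for $t\ge r_j$. Here $\rho_j$ is the point where the piece $U$ begins, so every start period $t<r_j$ satisfies $t\le\rho_j$. Number the jobs so that $w_1\ge\dots\ge w_n>0$.

Job $j$ is *early* if its start period $S_j$ is less than $r_j$. It is *on time* if $S_j$ lies in its window or on its piece $U$. Otherwise it is *late*.

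**Lemma 3.2.** *If the optimal cost is finite, then some optimal schedule has the following properties for every job $k$.*

(a) *If $k$ is not early, then no on-time job $j<k$ satisfies $r_j\le S_k<S_j$.*

(b) *If $k$ is early, then there is a period $t$, with $S_k\le t<r_k$, such that no on-time job $j<k$ satisfies $r_j\le t<S_j$.*

**Proof.** Among the optimal schedules, take one that maximizes $\sum_j jS_j$.

Suppose that $j$ violates (a), and interchange $j$ and $k$. For windows we have $r_k\le S_k<S_j\le d_j\le d_k$, so both jobs are now on time. For ramps, job $j$ saves $w_j(S_j-S_k)$, while job $k$ loses at most $w_k(S_j-S_k)$. In both cases the cost does not increase and $\sum_j jS_j$ does, a contradiction.

Suppose that (b) fails. Starting from $t_0=S_k$, we then find periods $t_0<t_1<\dots<t_l$, with $t_l\ge r_k$, such that the job $j_i$ starting at $t_i$ is on time and has $j_i<k$ and $r_{j_i}\le t_{i-1}$. Move each $j_i$ to $t_{i-1}$, and move $k$ to $t_l$.

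For windows, $t_l\le d_{j_l}\le d_k$. So all these jobs are on time, and the cost drops by $\alpha_k$. For ramps, the cost drops by at least

$$\alpha_k+w_k(t_l-t_0)-w_k(t_l-\rho_k)\ \ge\ \alpha_k>0.$$

Both conclusions contradict optimality. □

**Proof of Theorem 3.1.** We describe schedules by walks in a digraph. Its vertices are the quadruples $(t,q,a,b)$ with $0\le t\le T+1$, $0\le q\le p$ and $0\le a,b\le n$. Here $t$ is the *time*, and $q$ is the number of periods for which the machine remains busy. The counter $a$ records starts that still need a job, and $b$ records jobs that still need a start.

The *free* arcs have cost zero. They are the *ticks*

$$(t,q,a,b)\to(t+1,\max\{q-1,0\},a,b)$$

and, for $1\le t\le H$, the *anonymous starts*

$$(t,0,a,b)\to(t,p,a+1,b),\qquad (t,0,a,b)\to(t,p,a,b-1).$$

Each job $j$ has three kinds of arcs:

- a *start* $(t,0,a,b)\to(t,p,a,b)$, for $1\le t\le H$, of cost $c_{jt}$;
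- an *early marker* $(t,q,a,b)\to(t,q,a-1,b)$, of cost $\max_{s\le t}c_{js}$;
- a *late marker* $(t,q,a,b)\to(t,q,a,b+1)$, of cost $\max_{s\ge t}c_{js}$.

The maxima range over start periods, and an arc is omitted if its range is empty.

Consider a walk from $v_0=(0,0,0,0)$ to $v_1=(T+1,0,0,0)$ with exactly one arc of each job. Its starts are at least $p$ periods apart. The counters are nonnegative and begin and end at zero. So the early markers can be matched to earlier starts that raise $a$, and the late markers to later starts that lower $b$. This yields a schedule that costs no more than the walk.

Write $t(v)$ for the time of a vertex $v$. For $t(v)\le t(v')$, let $\Phi_0(v,v')=0$ if $v'$ can be reached from $v$ by free arcs, and $\Phi_0(v,v')=\infty$ otherwise. For $k\ge1$, put $\Phi_k(v,v')=\Phi_{k-1}(v,v')$ unless $t(v)<r_k\le t(v')$. In that case put

$$\Phi_k(v,v')=\min\bigl\{\Phi_{k-1}(v,u)+\operatorname{cost}(u,u')+\Phi_{k-1}(u',v')\bigr\},\tag{3.1}$$

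where $(u,u')$ ranges over the arcs of job $k$ with $t(v)\le t(u)\le t(v')$.

There are $O(Tpn^2)$ vertices, so all values can be computed in polynomial time. By induction, a finite $\Phi_k(v,v')$ is the cost of a walk that has one arc of each job $j\le k$ with $t(v)<r_j\le t(v')$, and no other job arcs. Thus $\Phi_n(v_0,v_1)$ is at least the optimal cost.

For the reverse inequality, take the schedule of Lemma 3.2 and list its ticks and starts in chronological order. The start of an on-time job is an arc of that job. The start of an early job is anonymous and raises $a$. The start of a late job is anonymous and lowers $b$. We still have to insert

- for each early job $j$, a marker after its start and at a time less than $r_j$;
- for each late job $j$, a marker before its start and at a time at least $r_j$.

These markers cost $\alpha_j$ and $\beta_j$, respectively. So any such insertion gives a walk from $v_0$ to $v_1$ of optimal cost. We need one that the recursion can build.

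Call a segment of the list, running from time $s$ to time $e$, *$k$-closed* if its job arcs are exactly the starts of the on-time jobs $j\le k$ with $s<r_j\le e$. The whole list is $n$-closed. We show by induction on $k$ that the markers of the jobs $j\le k$ with $s<r_j\le e$ can be inserted in a $k$-closed segment so that it decomposes as in the definition of $\Phi_k$.

This is clear for $k=0$. If $r_k\notin(s,e]$, the segment is $(k-1)$-closed. Otherwise it suffices to locate an arc of job $k$ that splits the segment into two $(k-1)$-closed parts, one of which may be empty. Note that an on-time job with $r_j>t$ always starts after time $t$.

- If $k$ is on time, use its start. Both parts are $(k-1)$-closed by Lemma 3.2(a).
- If $k$ is late, then $S_k>s$. If its start lies beyond the segment, put the marker at the end of the segment. Otherwise put it directly before the start, and apply Lemma 3.2(a).
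- If $k$ is early, then $S_k<e$. If its start precedes the segment, put the marker at the beginning of the segment. Otherwise take $t$ from Lemma 3.2(b), and put the marker directly before the tick from $t$ to $t+1$. This tick lies in the segment, since $s\le S_k\le t<r_k\le e$.

This completes the induction. Hence $\Phi_n(v_0,v_1)$ is the optimal cost, and an optimal schedule can be recovered from (3.1). □

## 4. The LP-relaxation of SEL($\sigma$)

We include a short proof of the positive cases, because we need them for every $T\ge np$ and with infinite costs allowed. The first argument is that of Crama and Spieksma (1996). The others follow the approach of Brucker and Kravchenko (2008) and Dürr and Hurand (2011), which finds the start periods first and assigns the jobs afterwards.

**Theorem 4.1.** *If $\sigma$ has no valley or is one of $XFX$, $XU$, $DX$, then the LP-relaxation is exact on every instance of SEL($\sigma$).*

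**Proof.** Let $x$ be a feasible LP-solution. We construct a schedule of no greater cost.

Suppose that $\sigma$ has no valley. Then $c_{jt}$ is the smaller of $\max_{s\le t}c_{js}$ and $\max_{s\ge t}c_{js}$. Call the weight $x_{jt}$ *left* if $c_{jt}$ equals the first maximum, and *right* otherwise. Left weight can be moved to an earlier period at no extra cost, and right weight to a later one.

Write the total left weight as $k+\theta$, with $k\in\{0,\dots,n-1\}$ and $0\le\theta\le1$. By (1.2), its $i$th unit in chronological order lies in periods $(i-1)p+1$ or later. Move that unit to period $(i-1)p+1$. Symmetrically, move the $i$th last unit of right weight to period $H-(i-1)p$.

This gives $n-1$ columns of weight $1$ and two columns of weights $\theta$ and $1-\theta$. Merge the last two, giving each job the smaller of its two costs. The resulting matrix is doubly stochastic, so some integral assignment costs no more. Since $T\ge np$, that assignment is a schedule, whichever of the two merged periods it uses.

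For the other shapes, put $Y_t=\sum_j\sum_{s\le t}x_{js}$. For $\theta\in[0,1)$, open a start in period $t$ whenever $\lfloor Y_t+\theta\rfloor>\lfloor Y_{t-1}+\theta\rfloor$. By (1.1) and (1.2), this gives $n$ starts at least $p$ apart.

For $XFX$, an interval containing the windows of $k$ jobs has weight at least $k$, and therefore contains at least $k$ starts. Hall's theorem gives a schedule.

For $XU$, we may take $c_{jt}=w_jt$ for $t\ge r_j$, with $w_1\ge\dots\ge w_n>w_{n+1}=0$. Let $Z_{kt}$ be the weight of jobs $1,\dots,k$ in periods up to $t$. The cost is

$$\sum_{k=1}^n(w_k-w_{k+1})\sum_{t=0}^{H-1}(k-Z_{kt}).\tag{4.1}$$

Let $n_k(s)$ count the jobs $j\le k$ with $r_j\le s$, and put $\mu_{kt}=\max_{0\le s\le t}(Y_s-n_k(s))$. Since $Z_{kt}\le n_k(s)+Y_t-Y_s$ for every $s\le t$, we have $Z_{kt}\le Y_t-\mu_{kt}$.

Give each opened start, in chronological order, to the waiting job of smallest index, if there is one. This rule attains the corresponding bound for the rounded sums. To see this, take for $s$ the last start up to $t$ that is not given to one of the jobs $1,\dots,k$, or $s=0$ if there is none. So the number of these jobs started by period $t$ is

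$$\lfloor Y_t+\theta\rfloor-\lfloor\mu_{kt}+\theta\rfloor .$$

As $\mu_{nH}=0$, all jobs are scheduled. For uniformly random $\theta$ the displayed number has mean $Y_t-\mu_{kt}\ge Z_{kt}$. By (4.1), one of the at most $H+1$ resulting schedules costs no more than $x$. The shape $DX$ is symmetric. □

All three constructions take polynomial time. It remains to show that there are no other exact shapes.

**Example 4.1.** Let $n=2$, $p=2$, $T=5$, and consider the LP-solution $x_{12}=x_{14}=x_{21}=x_{23}=\frac12$. Table 2 gives three instances on which it is cheaper than every schedule. The first, with $a=1$, is Example 3.2 of Crama and Spieksma (1996).

Table 2

| Shapes | Costs of job 1 | Costs of job 2 | Cost of $x$ | Optimum |
|---|---|---|---|---|
| $F{\downarrow}F{\uparrow}F$ ($a=1$), $XF{\uparrow}F$ ($a=\infty$) | $(a,0,1,1)$ | $(0,0,0,1)$ | $1/2$ | $1$ |
| $XU{\cdot}F$ | $(\infty,0,3,3)$ | $(0,1,2,3)$ | $5/2$ | $3$ |
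| $F{\downarrow}U$, $F{\downarrow}U{\cdot}F$ | $(4,0,1,2)$ | $(2,2,0,4)$ | $2$ | $3$ |

**Theorem 4.2.** *If $\sigma$ has a valley and is none of $XFX$, $XU$, $DX$, then the LP-relaxation is not exact on some instance of SEL($\sigma$).*

**Proof.** Example 4.1 and its mirror image cover the nine shapes of Theorem 1.1(ii).

For any other shape and any $p\ge2$, apply the reduction of Section 2 to the following family. The elements are the six edges of $K_4$, and each vertex gives the triple of its incident edges. Every element lies in two triples. Any two triples meet, so there is no exact cover. By Lemma 2.2, every schedule costs more than $\frac12-\Pi$.

In this instance each link or control job has exactly two targets. Give it weight $\frac12$ on each, and leave the pins in place. Every store position then has weight $1$ and every cell position has weight $\frac12$. These column weights are the average of the all-left and all-right patterns, so (1.2) holds. By conditions (a) and (b) of Lemma 2.2, the cost is at most $\frac12-\Pi$. □

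Theorems 2.1, 3.1, 4.1 and 4.2 together prove Theorem 1.1.
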